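# On the Determinacy of Zenga's 1984 Inequality Curve: A Krein-Type Criterion for Regular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenga's 1984 curve compares the quantiles of an income distribution with those of its first moment distribution. The lognormal law shows that the curve need not identify the distribution up to scale. We study when it does, allowing every positive distribution with finite mean as a competitor. We prove that it does for every distribution that is bounded above or bounded away from zero. We then consider regular distributions, which have a smooth positive density $f$, non-oscillating (Hardy field) tails, and finite moments of orders $-\delta$ and $1+\delta$ for some $\delta>0$. Such a distribution is identified if and only if
$$\int_0^\infty\frac{|\log f(x)|}{1+\log^4x}\,\frac{dx}{x}=\infty .$$
When the integral is finite, an infinite-dimensional family of distributions shares the curve. Thus the gamma, Weibull and classical Pareto laws are identified, and the Dagum, Singh–Maddala and GB2 laws are not. We also obtain a criterion for the multivariate Zenga surface within the class of vectors with independent components.

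**Keywords:** Zenga curve, first moment distribution, Lorenz curve, size biasing, Krein's condition.

## 1. Introduction

The curve of Lorenz (1905) retains everything about an income distribution except the unit of measurement. For any other inequality curve, a basic question is whether it does the same. Let $X>0$ have distribution function $F$ and finite mean $\mu$, and let
$$F^{(1)}(x)=\frac1\mu\int_{(0,x]}t\,dF(t)$$
be its first moment distribution. With $Q$ and $Q^{(1)}$ the left-continuous quantile functions of $F$ and $F^{(1)}$, Zenga (1984) proposed the curve
$$Z(u)=1-\frac{Q(u)}{Q^{(1)}(u)},\qquad 0<u<1.\tag{1.1}$$

This curve and its index are discussed by Pollastri (1987), Zenga (1990), Berti and Rigo (1995), Kleiber and Kotz (2003) and Arnold (2015). Shifna and Sunoj (2026) extend (1.1) to random vectors. They then pass to the later curve of Zenga (2007), because that curve identifies a univariate distribution while (1.1) need not.

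The failure is well understood when $Z$ is constant, which means that size biasing only rescales $X$. The lognormal law has this property, as do its periodic modifications familiar from the moment problem (Heyde, 1963). The solutions are described by Vardi et al. (1981), Pakes and Khattree (1992), López-García (2009) and Arratia et al. (2019, Section 9). In that case the map carrying $F$ to $F^{(1)}$ is known and the problem is linear. For non-constant $Z$ the map depends on the unknown $F$. We know of no earlier criterion in this case, even for the usual income models.

The objective of this paper is to give such a criterion. We show that $Z$ determines, up to scale, every distribution that is bounded above or bounded away from zero. For the regular distributions of Definition 2.2, which have smooth positive densities and non-oscillating tails and satisfy a mild moment condition, we show that determinacy is equivalent to the divergence of
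$$\mathcal K(X)=\int_0^\infty\frac{|\log f(x)|}{1+\log^4x}\,\frac{dx}{x}.\tag{1.2}$$
Competing distributions need only be positive with finite mean.

The integral resembles Krein's integral in the moment problem (see Lin, 2017), but the threshold is different. It lies at tails of order $\exp(-|\log x|^3)$, strictly between lognormal and Weibull tails. One light tail, at either end, is enough for determinacy.

The rest of the paper has four sections. Section 2 states the main theorem and derives some properties of distributions with a common Zenga curve. Section 3 proves determinacy. Section 4 constructs the competing distributions when (1.2) is finite. Section 5 applies the results to income models and to the multivariate Zenga surface.

## 2. First moment distribution and determinacy

**Definition 2.1.** A positive random variable $X$ with finite mean is *determinate* if every positive $\tilde X$ with finite mean and the same Zenga curve is distributed as a constant multiple of $X$.

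**Example 2.1.** Let $\log X$ be normal with variance $\tau$. Multiply the density of $X$ by $\omega(\log x)$, where $\omega\ge0$ is bounded and $\tau$-periodic, and normalize. Size biasing the resulting law multiplies the variable by $e^\tau$. Hence $Z\equiv1-e^{-\tau}$ for every such $\omega$, and $X$ is not determinate.

If $\omega$ vanishes on an interval, this example has $\mathcal K=\infty$. A criterion based on (1.2) must therefore exclude oscillating tails.

Recall that a *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Its elements are eventually monotone, so they have limits in $[-\infty,\infty]$. Functions built from constants and the identity by arithmetic operations, $\exp$ and $\log$ form such a field. Every Hardy field has an extension that contains the real constants and is closed under integration, $\exp$ and $\log$ (Bourbaki, 1976; Rosenlicht, 1983). We always work in such an extension.

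**Definition 2.2.** $X$ is *regular* if the following hold.

1. $\log X$ has density $e^{-V}$ with $V\in C^\infty(\mathbb R)$.
2. Each of $y\mapsto V(y)$ and $y\mapsto V(-y)$ belongs to a Hardy field.
3. $\mathbb E(X^{-\delta}+X^{1+\delta})<\infty$ for some $\delta>0$.

**Theorem 2.1 (Determinacy of the Zenga curve).** *Let $X>0$ have finite mean and Lorenz curve $L$.*

*(i) If $X$ is bounded above or bounded away from zero, then $X$ is determinate.*

*(ii) If $X$ is regular, then $X$ is determinate if and only if $\mathcal K(X)=\infty$.*

*(iii) Let $X$ be regular with $\mathcal K(X)<\infty$. Let $\tilde L$ range over the Lorenz curves of the distributions that have a positive continuous density on $(0,\infty)$ and the same Zenga curve as $X$. For every $m$ there are $u_1,\dots,u_m$ such that the vectors $(\tilde L(u_i))_{i\le m}$ cover a neighbourhood of $(L(u_i))_{i\le m}$ in $\mathbb R^m$.*

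The proof occupies the rest of this section and Sections 3 and 4.

Regularity and the finiteness of $\mathcal K$ are unaffected by scaling, so **all means are normalized to one**. Since $Z\equiv0$ holds exactly for degenerate laws, we exclude these. Then $L(u)=\int_0^uQ$ is a convex homeomorphism of $[0,1]$ with $L(u)<u$ on $(0,1)$. Put $M=L^{-1}$ and $r=1-Z$. From $F^{(1)}=L\circ F$ we get
$$Q^{(1)}=Q\circ M=\frac Qr,\qquad M(u)=\int_0^u\frac{r(w)}{Q(w)}\,dw.\tag{2.1}$$
A tilde marks the objects belonging to a second distribution.

The two tails are exchanged by the classical reflection of the Lorenz curve. Let $X^{(1)}$ have law $F^{(1)}$ and put $X^*=1/X^{(1)}$. Then $X^*$ has mean one, and its first moment distribution is the law of $1/X$. Hence $X^{**}$ has the law of $X$, and
$$L^*(u)=1-M(1-u),\qquad Q^*(u)=\frac{r(1-u)}{Q(1-u)},\qquad Z^*(u)=Z(1-u),\tag{2.2}$$
the last two almost everywhere. Zenga curves are left-continuous, so $X$ is determinate if and only if $X^*$ is. Reflection also preserves regularity, because $V^*(y)=V(-y)+y$ and $\mathbb E(X^*)^s=\mathbb EX^{1-s}$.

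**Theorem 2.2 (Crossing property).** *Let $X$ and $\tilde X$ have mean one and the same Zenga curve. If $\tilde Q\ge Q$ near $0$, or $\tilde Q\ge Q$ near $1$, then $\tilde Q=Q$.*

*Proof.* By (2.2) and symmetry, we may assume $\tilde Q\ge Q$ on $(0,u_0)$. By (2.1), $\tilde M\le M$ there, and
$$\tilde Q(\tilde M(u))=\frac{\tilde Q(u)}{r(u)}\ge\frac{Q(u)}{r(u)}=Q(M(u))\ge Q(\tilde M(u)).$$
So $\tilde Q\ge Q$ on $(0,\tilde M(u_0))$. The iterates $\tilde M^n(u_0)$ tend to $1$, so the inequality holds on $(0,1)$. Both functions integrate to one, and hence they are equal. ∎

To study the lower tail, define for $v>0$
$$p(v)=-\log Q(e^{-v}),\qquad \ell(v)=-\log L(e^{-v}),\qquad \gamma(v)=-\log r(e^{-v}),$$
and put $P(v)=\ell(v)-v>0$ and $\varepsilon=P-p$. The definition of $L$ and (2.1) give
$$e^{-P(v)}=\int_0^\infty e^{-p(v+s)}e^{-s}\,ds,\qquad \ell'=e^{\varepsilon}\ \text{a.e.},\qquad p(\ell(v))=p(v)+\gamma(\ell(v)).\tag{2.3}$$
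Both $p$ and $P$ are non-decreasing, and $\ell$ is locally bi-Lipschitz. By monotonicity and Jensen's inequality,
$$0\le\varepsilon(v)\le\int_0^\infty[p(v+s)-p(v)]e^{-s}\,ds.\tag{2.4}$$

Suppose $\tilde X$ has the same Zenga curve, and hence the same $\gamma$. Put $h=\tilde p-p$ and $\hat v=\ell^{-1}(\tilde\ell(v))$. Apply the last identity in (2.3) to $\tilde X$ at $v$ and to $X$ at $\hat v$. This gives
$$h(\tilde\ell(v))=h(v)-[p(\hat v)-p(v)],\qquad \ell(\hat v)-\ell(v)=\tilde P(v)-P(v).\tag{2.5}$$
Since $\ell'\ge1$, we have $|\hat v-v|\le|\tilde P(v)-P(v)|$.

Finally, put $\Psi(y)=-\log F(e^{-y})$. When $\Psi$ is finite, $C^1$ and strictly increasing on a half-line, it is the inverse of $p$ there. Tonelli's theorem and a substitution then show that
$$\int^\infty\frac{\Psi(y)}{y^4}\,dy,\qquad\int^\infty\frac{\Psi'(y)}{y^3}\,dy,\qquad\int^\infty\frac{dv}{p(v)^3}\tag{2.6}$$
converge or diverge together.

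**Lemma 2.1.** *If $X$ is regular, then $\Psi$ belongs to a Hardy field and $\lim\Psi'\in(0,\infty]$. Moreover, $\mathcal K(X)<\infty$ if and only if the integrals (2.6) converge for both $X$ and $X^*$.*

*Proof.* Membership follows from $e^{-\Psi(y)}=\int_y^\infty e^{-V(-x)}dx$. Markov's inequality gives $\Psi(y)\ge\delta y-C$, so $\lim\Psi'\ge\delta$. Since $1/\Psi\to0$, its derivative, which has a limit, tends to zero. Thus $\Psi'\le\Psi^2$ eventually, and
$$V(-y)=\Psi(y)-\log\Psi'(y)\sim\Psi(y).$$
Likewise $V(y)-y\sim\Psi^*(y)$. Now use $\mathcal K(X)=\int_{\mathbb R}|V(y)+y|(1+y^4)^{-1}dy$. ∎

## 3. Distributions determined by $Z(u)$

In this section $\tilde X$ is an arbitrary positive variable with mean one and the same Zenga curve as $X$. For a starting point $v$ we write $v_n=\tilde\ell^{\,n}(v)$. Constants $C$ may depend on both distributions.

**Theorem 3.1.** *If $X$ is bounded away from zero or bounded above, then $X$ is determinate.*

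*Proof.* By reflection, assume that $X$ is bounded away from zero. Then $p$ has a finite limit $p_\infty$, and $P\le p_\infty$. Hence $\gamma(w)\le p(w)-p(w-p_\infty)$ for large $w$.

Put $c=\tilde P(1)>0$, so that $v_{n+1}-v_n\ge c$ when $v\ge1$. If $mc\ge p_\infty$, then $\gamma(v_n)\le p(v_n)-p(v_{n-m})$ for large $n$. So $\sum\gamma(v_n)<\infty$, and by (2.3) $\tilde p$ also has a finite limit. Theorem 2.2 rules out a non-zero limit of $h$. Thus $h\to0$.

Let $N(v)=\sup_{w\ge v}\int_w^{w+c}|h|$, which tends to zero. Since $p$ and $\tilde p$ are bounded on $[1,\infty)$, (2.3) gives, for $w\ge v\ge1$,
$$|\tilde P(w)-P(w)|\le C\int_0^\infty|h(w+s)|e^{-s}ds\le C_1N(v)=:\theta.$$
Take $v$ large and sum (2.5) along the orbit of a point $x\ge v$:
$$|h(x)|\le\sum_{n\ge0}\big[p(\tilde\ell^{\,n}(x)+\theta)-p(\tilde\ell^{\,n}(x)-\theta)\big].$$
Integrate over $[w,w+c)$, where $w\ge v$. The images of this interval under the maps $\tilde\ell^{\,n}$ are disjoint, and $(\tilde\ell^{\,n})'\ge1$. Therefore
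$$N(v)\le\int_v^\infty[p(x+\theta)-p(x-\theta)]\,dx\le2C_1N(v)\,[p_\infty-p(v-\theta)].$$
The last bracket tends to zero. So $N(v)=0$ for large $v$, and Theorem 2.2 applies. ∎

The next theorem treats light tails and does not use Hardy fields. The idea is that $ph$ is almost conserved along the orbits of $\tilde\ell$. Two orbits with different values of $ph$ drift apart, at each step, by a fraction of order $p^{-2}$ of the step length. Orbits cannot overtake one another, so this is impossible when these fractions have an infinite sum.

**Theorem 3.2.** *Suppose that for large $y$ the function $\Psi$ is finite, $C^1$ and convex, with $\Psi'(y)\ge y^\alpha$ for some $\alpha>3/2$. If $\int^\infty\Psi(y)y^{-4}dy=\infty$, then $X$ is determinate.*

*Proof.* We may take $\alpha<2$, and we consider only large $v$. The function $\sigma=p'$ is non-increasing, $0<\sigma\le p^{-\alpha}$, and $p\to\infty$. In particular, $p(v+x)/p(v)\to1$ uniformly for $|x|\le Cp(v)$.

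*Step 1: $h$ is bounded.* By (2.4), $\varepsilon\le\sigma$. By (2.3), $\gamma(\ell(v))\le\sigma(v)P(v)$, so
$$\gamma\le Cp^{1-\alpha}.\tag{3.1}$$
The steps of $\tilde\ell$ are bounded below. Hence (2.3) gives $\tilde p(v+s)-\tilde p(v)\le C(1+s)p(v)^{1-\alpha}$, and (2.4) gives $\tilde\varepsilon\le Cp^{1-\alpha}$.

By Cauchy's mean value theorem, (2.5) becomes
$$h(\tilde\ell(v))=h-\kappa\,(\tilde P-P)=(1-\kappa)h-\kappa\,(\tilde\varepsilon-\varepsilon).\tag{3.2}$$
The functions on the right are evaluated at $v$, and $\kappa(v)=\sigma(\xi)e^{-\varepsilon(\xi)}$ for some $\xi$ between $v$ and $\hat v$. Since $\hat v\ge\ell^{-1}(v)\to\infty$, we have $0\le\kappa\le1$. So (3.2) is a convex combination, and induction along orbits shows that $h$ is bounded. Consequently $\tilde P=p+O(1)$ and $\hat v=v+O(1)$.

*Step 2: $ph$ converges along almost every orbit.* Write $p_n=p(v_n)$, $\sigma_n=\sigma(v_n)$ and $p_{n+1}=(1+\rho_n)p_n$. Then
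$$\rho_n=\sigma(\xi_n)\big(1+O(1/p_n)\big)\quad\text{for some }\xi_n\in[v_n,v_{n+1}].$$
Comparison with an integral gives $\sum\rho_np_n^{-\beta}\le Cp_0^{-\beta}$ for each $\beta>0$.

Call a sequence *negligible* if the sum of its absolute values is $O(1/p_0)$, uniformly in $v$. The sequences $\rho_n/p_n$, $\rho_n^2$ and $\sigma_{n-1}-\sigma_{n+1}$ are negligible. Hence
$$\sigma(\xi_n')\big(1+O(1/p_n)\big)-\rho_n\ \text{ is negligible whenever }\xi_n'\in[v_{n-1},v_{n+1}].\tag{3.3}$$
This applies to $\kappa(v_n)-\rho_n$. With $H=ph$, (3.2) therefore gives
$$H(v_{n+1})=(1+\nu_n)H(v_n)+O\big(p_n^{1-\alpha}[\tilde\varepsilon(v_n)+\sigma_n]\big),$$
where $\nu_n$ is negligible. Also $\sum p_n^{1-\alpha}\sigma_n\le Cp_0^{1-\alpha}$. Define
$$B(v)=\sum_{n\ge0}p_n^{1-\alpha}\tilde\varepsilon(v_n).$$
Whenever $B(v)<\infty$, the limit $H_\infty(v)=\lim H(v_n)$ exists and is finite, and
$$|H(v)-H_\infty(v)|\le C\big[(1+|H_\infty(v)|)\,p(v)^{1-\alpha}+B(v)\big].\tag{3.4}$$

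Since $\tilde X$ need not be smooth, we estimate $B$ on average. Let $I=[w,\tilde\ell(w)]$ and $w_n=\tilde\ell^{\,n}(w)$. By (2.3),
$$\sum_{k\le n}\tilde\varepsilon\circ\tilde\ell^{\,k}=\log(\tilde\ell^{\,n+1})'\quad\text{a.e.}$$
By Jensen's inequality, the mean of this sum over $I$ is at most
$$\log\frac{\tilde P(w_{n+1})}{\tilde P(w)}\le C+\log\frac{p(w_n)}{p(w)}.$$
For $v\in I$ we have $p_n\ge p(w_n)$. Summation by parts now gives
$$\frac1{|I|}\int_IB\le\sum_{n\ge0}\big[p(w_n)^{1-\alpha}-p(w_{n+1})^{1-\alpha}\big]\Big[C+\log\frac{p(w_n)}{p(w)}\Big]\le Cp(w)^{1-\alpha}.\tag{3.5}$$
In particular, $B<\infty$ almost everywhere.

*Step 3: the limit is constant.* Let $v<v'<\tilde\ell(v)$, with $B$ finite at both points. Then $v_n<v_n'<v_{n+1}$, so $z_n=(v_n'-v_n)/p_n$ is bounded. For some $\xi_n'\in[v_n,v_{n+1}]$,
$$v_{n+1}'-v_{n+1}=(1+\sigma(\xi_n'))(v_n'-v_n)+h(v_n')-h(v_n)+\tilde\varepsilon(v_n')-\tilde\varepsilon(v_n).$$
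Divide by $p_{n+1}$. Using (3.3), the finiteness of $B$ and $1/p\le p^{1-\alpha}$, we obtain
$$z_{n+1}-z_n=\frac{H_\infty(v')-H_\infty(v)+o(1)}{p_n^2}+(\text{an absolutely summable sequence}).$$
By (2.6), $\sum p_n^{-2}\ge C^{-1}\int_v^\infty p^{-3}=\infty$. Hence $H_\infty(v')=H_\infty(v)$. Since $H_\infty$ is also constant along orbits, it equals a single constant $c$ almost everywhere.

*Step 4: $H(v)\to c$ as $v\to\infty$.* Put $g=h-c/p$. By (3.4) and (3.5),
$$\int_w^{\tilde\ell(w)}|g|\le Cp(w)^{1-\alpha}.$$
Moreover $g=\tilde p-(p+c/p)$ is a non-decreasing function minus a function with derivative $O(p^{-\alpha})$. We can therefore bound $g(v)$ from above by averaging over $[v,v+\sqrt{p(v)}]$, and from below by averaging over $[v-\sqrt{p(v)},v]$. The result is
$$|g(v)|\le Cp(v)^{1/2-\alpha}=o(1/p(v)),$$
because $\alpha>3/2$.

*Step 5: conclusion.* If $c\ne0$, then $h$ eventually has a strict sign, contrary to Theorem 2.2. So $N(v)=\sup_{w\ge v}|h(w)|$ is $o(1/p(v))$.

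By (2.3), $|\tilde P-P|\le N$. For $w\ge v_n$ we have $\kappa(w)\le\sigma_{n-1}$. Hence (3.2) gives $N(v_n)\le N(v_{n+1})+\sigma_{n-1}N(v_n)$, that is,
$$(1-\sigma_{n-1})(1+\rho_n)\,p_nN(v_n)\le p_{n+1}N(v_{n+1}).$$
By (3.3), the infinite product of the factors $(1-\sigma_{n-1})(1+\rho_n)$ is positive. Since $p_nN(v_n)\to0$, it follows that $N(v_0)=0$. Theorem 2.2 completes the proof. ∎

**Corollary 3.1.** *A regular $X$ with $\mathcal K(X)=\infty$ is determinate.*

*Proof.* By Lemma 2.1 and reflection, we may assume that (2.6) diverges. The function $\Psi'(y)y^{-7/4}$ has a limit, and divergence forces that limit to be $+\infty$. As $\Psi'$ is eventually monotone, it is eventually increasing. Theorem 3.2 applies. ∎

## 4. Distributions not determined by $Z(u)$

Throughout this section $X$ is regular and $\mathcal K(X)<\infty$. For a function $g$ on $\mathbb R$, write $g_\pm(t)=g(t\pm1)$ and $\Delta g=g_+-2g+g_-$.

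### 4.1. A parametrization of the Lorenz curve

Choose a smooth decreasing diffeomorphism $U:\mathbb R\to(0,1)$ with
$$U(t+1)=L(U(t)).$$
This is the usual solution of Abel's equation (Kuczma, 1968). One chooses $U$ near $0$, transports it by $L$ to a neighbourhood of $1$, interpolates on $[0,1]$ and iterates.

Write $-U'=e^{-W}$. Differentiation and (2.1) give
$$Q\circ U=e^{W-W_+},\qquad 1-Z\circ U=e^{-\Delta W}.\tag{4.1}$$
Put $a=W'$ and $b=a-a_-$. Since $Q'>0$, we have $b>0$.

For $X^*$ we may take $U^*(t)=1-U(-t)$, so that $W^*(t)=W(-t)$. Statements about $t\to-\infty$ thus follow from those about $t\to+\infty$ by reflection.

**Lemma 4.1.** *We have $a(t)\to\pm\infty$ as $t\to\pm\infty$. Let $A\ge1$ be smooth and equal to $|a|$ for large $|t|$. Then, for all $j\ge0$,*
$$|a^{(j)}|+|A^{(j)}|\le C_jA,\qquad|b^{(j)}|\le C_jb,\qquad\inf Ab>0,\qquad\int_{\mathbb R}A^{-2}<\infty.$$

*Proof.* It suffices to consider $t\to+\infty$. Define $\Lambda$ and $S$ by
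$$\Lambda(\log y)=\log\frac{e^{-y}F(e^{-y})}{F^{(1)}(e^{-y})},\qquad S(\log y)=-\log\Psi'(y).$$
All the functions $\Lambda^{(j)}(\log y)$ and $S^{(j)}(\log y)$ belong to a Hardy field.

By l'Hôpital's rule and Lemma 2.1, $e^\Lambda\to1+\lim1/\Psi'<\infty$. By induction, each $|\Lambda^{(j)}|$ with $j\ge1$ is integrable at infinity and eventually decreases to zero.

Convergence of (2.6) forces $\Psi'(y)/y^2\to0$. So $-2z\le S(z)\le C$ eventually, and $S'$ has a finite limit. By the same induction, every $S^{(j)}$ with $j\ge1$ is bounded near infinity.

Now regard $v=-\log U$, $y=p(v)=W_+-W$, $z=\log y$ and $\beta=\log v'$ as functions of $t$. From $v_+=\ell(v)$ and (2.3),
$$v_+-v=y+\Lambda(z),\qquad\beta_+-\beta=\Lambda(z),\qquad z'=e^{S(z)+\beta-z}.\tag{4.2}$$
For $t\le t'\le t+1$, summing the middle identity gives
$$|\beta(t'+n)-\beta(t+n)|\le|\beta(t')-\beta(t)|+\int_{z(t)}^\infty|\Lambda'|.$$
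So $\beta$ has bounded oscillation on unit intervals, and $v'\asymp v_+-v\asymp y$. Hence $z'\asymp e^{S(z)}$ is bounded, and $z'\asymp z-z_-$.

Let $j\ge1$, and suppose that $\beta^{(i)}$ is bounded for $1\le i<j$. The last identity in (4.2) gives $|z^{(i)}|\le Cz'$ for $1\le i\le j$. Therefore
$$|\beta_+^{(j)}-\beta^{(j)}|\le C(z-z_-)\sum_{i=1}^j|\Lambda^{(i)}(z)|.$$
By comparison with $\int|\Lambda^{(i)}|$, the right side has uniformly bounded sums along $t+\mathbb N$. Thus $\beta^{(j)}$ is bounded, and by induction this holds for all $j\ge1$.

Finally, $W=v-\beta$. So $a=e^\beta-\beta'\asymp y$ and $b_+=y'=e^{S(z)+\beta}$, which gives the derivative bounds. Also $ab\asymp y^2/\Psi'(y)\to\infty$, and $\int^\infty a^{-2}dt\asymp\int^\infty p^{-3}dv<\infty$. ∎

We seek competitors in the form $\tilde U=U\circ s$, where $s(t)=t+\phi(t)$ and $\phi$ is small. Then $\tilde W=W\circ s-\log s'$. By (4.1), the Zenga curve is unchanged when
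$$\mathcal N(\phi):=\Delta\tilde W-(\Delta W)\circ s=0.$$
Put $d=\phi-\phi_-$ and $\eta=\log(s'/s_-')$. Since $s+1=s_+-d_+$ and $s-1=s_-+d$,
$$\mathcal N(\phi)=[W(s_+)-W(s_+-d_+)]-[W(s_-+d)-W(s_-)]-(\eta_+-\eta).\tag{4.3}$$

### 4.2. Function spaces

Let $C_0\ge1$ bound $A_\pm/A$ and $b_\pm/b$. Fix an integer $J$ with $(J-1)/2\ge24C_0^2$, and put
$$\mu_0=0,\qquad\mu_j=\frac{j-1}2\quad(1\le j\le J),\qquad\mu_{J+1}=\mu_J+1.$$
Define Banach spaces $\mathcal B,\mathcal B'\subset C^J(\mathbb R)$ and $\mathcal B^+\subset C^{J+1}(\mathbb R)$ by the norms
$$\|g\|_{\mathcal B}=\max_{j\le J}\sup\frac{|g^{(j)}|}{A^{\mu_j}},\qquad\|g\|_{\mathcal B'}=\max_{j\le J}\sup\frac{|g^{(j)}|}{A^{\mu_{j+1}}},\qquad\|g\|_{\mathcal B^+}=\max_{j\le J+1}\sup\frac{|g^{(j)}|}{A^{\mu_j}}.$$
For a positive weight $w$, the space $w\mathcal B$ has norm $\|g/w\|_{\mathcal B}$, and similarly for the other two spaces. We have $\mathcal B^+\subset\mathcal B\subset\mathcal B'\subset A\mathcal B$. Unit shifts are bounded, and differentiation maps $\mathcal B^+$ into $\mathcal B'$.

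The sequences $(\mu_j)$ and $(\mu_{j+1})$ are convex and start at zero, so they are superadditive. Multiplication is therefore continuous in each space. By the chain rule and Taylor's formula, a substitution $(g_i)\mapsto\Phi(t,g_1,\dots,g_k)$ is $C^1$ near zero in each space, provided $\Phi$ and all its derivatives are bounded for small $g_i$.

The spaces for our equation are
$$\mathcal X=\{\phi\in\mathcal B^+:\ d\in A^{-2}\mathcal B^+\},\qquad\mathcal Y=\{E_+-E:\ E\in\mathcal B\}.$$
The norm of $\mathcal X$ is $\|\phi\|_{\mathcal B^+}+\|A^2d\|_{\mathcal B^+}$. The space $\mathcal Y$ has the quotient norm of $\mathcal B$ modulo $1$-periodic functions. Both are complete.

We shall use two telescoping estimates. Suppose $A=a$ on $[T-1,\infty)$, and sum over $k\ge1$ with $t-k\ge T$. On $[T,\infty)$ we have $b=A-A_-\le C_0(A_+-A)$. Hence $A(t-k)\le A(t)$, and
$$\sum_k(bA^{-3/2})(t-k)\le2\sup_{[T-1,\infty)}A^{-1/2},\qquad\sum_k(bA^{\mu_J-1})(t-k)\le\frac{C_0}{\mu_J}A(t)^{\mu_J}.\tag{4.4}$$

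**Lemma 4.2.** *The spaces $A^{-2}\mathcal B$ and $bA^{-2}\mathcal B'$ embed continuously in $\mathcal Y$. The map $\phi\mapsto d$ from $\mathcal X$ to $A^{-2}\mathcal B^+$ has a bounded linear right inverse.*

*Proof.* We must solve $E_+-E=g$. By a partition of unity and reflection, assume that $g$ is supported in $[-1,\infty)$. Put $E(t)=\sum_{k\ge1}g(t-k)$.

In this sum $A(t-k)\le CA(t)$, and $\sum_kA(t-k)^{-2}\le C$ by Lemma 4.1. So $g\mapsto E$ is bounded from $A^{-2}\mathcal B$ to $\mathcal B$, and from $A^{-2}\mathcal B^+$ to $\mathcal B^+$. Taking $g=d$ and $\phi=E_+$ gives the right inverse.

For $g\in bA^{-2}\mathcal B'$ of unit norm, we have $|g^{(j)}|\le CbA^{\mu_j-3/2}$ when $j<J$, and $|g^{(J)}|\le CbA^{\mu_J-1}$. Now (4.4) bounds $E$ in $\mathcal B$. ∎

**Lemma 4.3.** *The map $\mathcal F(\phi)=A(s)\,\mathcal N(\phi)$ is $C^1$ from a neighbourhood of zero in $\mathcal X$ to $\mathcal Y$.*

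*Proof.* On bounded intervals, (4.3) is a $C^1$ map from $C^{J+1}$ to $C^J$. Functions of class $C^J$ with a fixed compact support embed in $\mathcal Y$ by Lemma 4.2. Using cutoffs and the reflection $\phi^*(t)=-\phi(-t)$, it therefore suffices to consider large positive $t$, where $A=a$.

All memberships below hold with $C^1$ dependence on $\phi$. First,
$$\eta=d'\int_0^1(1+\phi_-'+\theta d')^{-1}d\theta\in A^{-2}\mathcal B'.$$
Consequently $E=a(s)a(s_-)d-a(s_-)\eta$ lies in $\mathcal B$. From (4.3),
$$\begin{aligned}\mathcal F(\phi)-(E_+-E)={}&a(s)\big[W(s_+)-W(s_+-d_+)-a(s_+)d_+\big]\\&-a(s)\big[W(s_-+d)-W(s_-)-a(s_-)d\big]\\&+\big[a(s)-a(s_-)\big]\eta.\end{aligned}$$
By Taylor's formula, the first two terms are $A^2d_+^2$ and $A^2d^2$ times elements of $\mathcal B$. They therefore lie in $A^{-2}\mathcal B$.

Since $\inf Ab>0$, the factor $a(s)-a(s_-)=b(s)+a(s_-+d)-a(s_-)$ lies in $b\mathcal B$. So the last term lies in $bA^{-2}\mathcal B'$. Lemma 4.2 completes the proof. ∎

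### 4.3. The linearized equation

By (4.3), $\mathcal F'(0)\phi=A\,\mathcal Ld$, where
$$\mathcal Ld=a_+d_+-d_+'-a_-d+d'.$$
In this subsection put $h=ad-d'$ and $E=a_-h$. Direct substitution gives
$$\mathcal Ld=h_+-h+bd,\qquad a\,\mathcal Ld=E_+-E+bd'.\tag{4.5}$$

For $g\in C^J$, the equation $\mathcal Ld=g$ can be solved in both directions by the method of steps (see Hale and Verduyn Lunel, 1993). Indeed, it is a first-order linear differential equation for either of $d,d_+$ when the other is known. So a $C^{J+1}$ solution on an interval of length greater than one extends to $\mathbb R$, and a solution is determined by its values on a closed unit interval.

Let $\mathcal H$ be the space of $C^{J+1}$ solutions of $\mathcal Ld=0$ on $\mathbb R$. It is infinite-dimensional, because any smooth function with compact support in $(0,1)$ can be prescribed on $[0,1]$.

Call $d$ *admissible* at an end of $\mathbb R$ if it satisfies the bounds of $A^{-2}\mathcal B^+$ there. Let $\mathcal H_R$ and $\mathcal H_L$ consist of the elements of $\mathcal H$ that are admissible at $+\infty$ and at $-\infty$, respectively.

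**Lemma 4.4.** *The operator $\mathcal F'(0)$ has a bounded linear right inverse, and $\mathcal H_R\cap\mathcal H_L$ has codimension at most two in $\mathcal H$.*

*Proof.* *Step 1: a contraction in the tail.* Work on $[T,\infty)$ with $T$ large. Define
$$Rh(t)=\int_t^\infty e^{W(t)-W(x)}h(x)\,dx.$$
This is the solution of $ad-d'=h$ with $e^{-W}d\to0$. For each fixed real $\beta$ we have $e^{-W}A^\beta\to0$ and, when $T$ is large,
$$-(e^{-W}A^{\beta-1})'\ge\tfrac12e^{-W}A^\beta.$$
Hence $|h|\le A^\beta$ implies $|Rh|\le2A^{\beta-1}$.

Let $\|E\|_{\mathcal B}\le1$ on $[T,\infty)$, and put $h=E/a_-$ and $d=Rh$. For $j\le J$, differentiation gives
$$ad^{(j)}-d^{(j+1)}=h_j,\qquad h_j=h^{(j)}-\sum_{i=1}^j\binom ji a^{(i)}d^{(j-i)}.$$
Inductively, $d^{(j)}$ is bounded by a power of $A$, so $d^{(j)}=Rh_j$ and
$$|d^{(j)}|\le CA^{\mu_j-2}\qquad(j\le J).$$
Here $C$ may depend on $J$, but not on $T$. At the top order,
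$$|h_J|\le(C_0+CA^{-1/2})A^{\mu_J-1}\le2C_0A^{\mu_J-1},$$
and therefore $|d^{(J+1)}|\le a|Rh_J|+|h_J|\le6C_0A^{\mu_J-1}$. In particular, $d$ is admissible at $+\infty$.

Let $\zeta$ be a translate of a fixed smooth cutoff, with $0\le\zeta\le1$, $\zeta=0$ on $(-\infty,T]$ and $\zeta=1$ on $[T+1,\infty)$. Define
$$GE(t)=-\sum_{k\ge1}(\zeta bd')(t-k).$$
For $j<J$, the $j$th derivative of $\zeta bd'$ is bounded by $CbA^{\mu_j-3/2}$. For $j=J$ it is bounded by $6C_0bA^{\mu_J-1}+CbA^{\mu_J-2}$. By (4.4),
$$\|G\|\le\frac{6C_0^2}{\mu_J}+o(1)\le\frac14+o(1)\qquad(T\to\infty).$$
Fix $T$ so that $\|G\|\le1/3$.

Each $E_0\in\mathcal B$ on $[T,\infty)$ now yields $E=(1-G)^{-1}E_0$ and an admissible $d=R(E/a_-)$, both depending linearly and boundedly on $E_0$. We have $E=E_0$ on $[T,T+1]$. By (4.5),
$$a\,\mathcal Ld=(E_0)_+-E_0+(1-\zeta)bd'\qquad\text{on }[T,\infty).\tag{4.6}$$

*Step 2: each end imposes at most one condition.* Given $k\in\mathcal H$, apply Step 1 to
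$$E_0(t)=\big(a_-(ak-k')\big)(t)+\sum_{n\ge1}(\zeta bk')(t-n).$$
By (4.5), $(E_0)_+-E_0=-(1-\zeta)bk'$. So $E_0$ is eventually periodic and does belong to $\mathcal B$.

On $[T,T+1]$ the resulting $d$ satisfies $ad-d'=ak-k'$. Hence $d-k=c_R(k)e^W$ there, where $c_R$ is a linear functional that is continuous for local $C^{J+1}$ convergence. If $c_R(k)=0$, then (4.6) gives $\mathcal Ld=0$ on $[T,\infty)$, and uniqueness gives $k=d$ there.

Thus $\ker c_R\subset\mathcal H_R$. Reflection gives a functional $c_L$ with $\ker c_L\subset\mathcal H_L$. This proves the codimension statement.

*Step 3: a solution admissible at only one end.* Take $E_0=1$. Then $\|E-1\|_{\mathcal B}\le1/2$, so $h>0$. By (4.6), $\mathcal Ld=0$ on $[T+1,\infty)$. Extend this solution from that half-line to an element $d^\circ\in\mathcal H_R$, and put $h^\circ=ad^\circ-(d^\circ)'$. Then $d^\circ=Rh^\circ$ on $\mathbb R$.

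Suppose $h^\circ$ has a zero, and let $t_0$ be the largest one. Then $d^\circ(t_0)>0$, and (4.5) gives
$$0=h^\circ(t_0)=h^\circ(t_0+1)+b(t_0)d^\circ(t_0)>0,$$
a contradiction. So $h^\circ>0$, and $e^{-W}d^\circ$ is positive and decreasing. Since $e^{-W}\to0$ at $-\infty$, the function $d^\circ$ is unbounded there, and $d^\circ\notin\mathcal H_L$. It follows that
$$\mathcal H_L=\ker c_L,\qquad\mathcal H=\mathcal H_L\oplus\mathbb Rd^\circ.\tag{4.7}$$

*Step 4: matching the two ends.* Write $g\in\mathcal Y$ as $(E_0)_+-E_0$ with $E_0\in\mathcal B$. To make the choice linear and bounded, subtract the periodic function $\sum_{n\in\mathbb Z}(\chi E_0)(t+n)$, where $\chi\in C_c^\infty$ satisfies $\sum_n\chi(t+n)=1$.

By (4.6) and the method of steps, $A\mathcal Ld=g$ has a global solution $d^R$ admissible at $+\infty$. By reflection it has a global solution $d^L$ admissible at $-\infty$. By (4.7), $d^R-d^L=k+\lambda d^\circ$ with $k\in\mathcal H_L$. Then
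$$d=d^R-\lambda d^\circ=d^L+k$$
is admissible at both ends. Every operation used is linear and continuous, so $g\mapsto d$ is bounded into $A^{-2}\mathcal B^+$. Lemma 4.2 converts $d$ into $\phi\in\mathcal X$. ∎

### 4.4. Proof of Theorem 2.1

Part (i) is Theorem 3.1, and sufficiency in (ii) is Corollary 3.1. Necessity in (ii) follows from (iii), which we now prove.

By Lemmas 4.3 and 4.4 and the implicit function theorem, the solutions of $\mathcal F(\phi)=0$ near zero form a $C^1$ submanifold of $\mathcal X$. Its tangent space at zero is $\{\phi\in\mathcal X:d\in\mathcal H_R\cap\mathcal H_L\}$. By Lemma 4.2, every $d\in\mathcal H_R\cap\mathcal H_L$ occurs.

For a small solution $\phi$, the map $s$ is an increasing diffeomorphism of $\mathbb R$, and
$$(\tilde W-\tilde W_-)'=b(s)s'+[a(s_-+d)-a(s_-)]s'+a(s_-)d'-\eta'.$$
The last three terms are $O(\|\phi\|_{\mathcal X}/A)$. Since $\inf Ab>0$, the whole expression is at least $b/2$ when $\phi$ is small. So $\tilde W-\tilde W_-$, like $W-W_-$, is an increasing diffeomorphism of $\mathbb R$.

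Define $\tilde L$ by $\tilde L(\tilde U(t))=\tilde U(t+1)$. It is an increasing homeomorphism of $(0,1)$, with derivative $e^{\tilde W(t)-\tilde W(t+1)}$ at $\tilde U(t)$. Thus $\tilde L'$ is an increasing $C^1$ diffeomorphism from $(0,1)$ onto $(0,\infty)$. Hence $\tilde L$ is the Lorenz curve of a law with mean one and a positive continuous density. By (4.1) and $\mathcal N(\phi)=0$,
$$1-\tilde Z\circ\tilde U=e^{-\Delta\tilde W}=e^{-(\Delta W)\circ s}=1-Z\circ\tilde U.$$
So $\tilde Z=Z$.

Finally,
$$\tilde L(U(t))=U\big(t+1+d(s^{-1}(t)+1)\big).$$
For fixed $t$ this is a $C^1$ function of $\phi$, with derivative $U'(t+1)d(t+1)$ at zero. The space $\mathcal H_R\cap\mathcal H_L$ is infinite-dimensional, so there are $t_1,\dots,t_m$ for which $d\mapsto(d(t_i+1))_{i\le m}$ maps it onto $\mathbb R^m$. With $u_i=U(t_i)$, the map $\phi\mapsto(\tilde L(u_i))_{i\le m}$ on the solution manifold is a submersion at zero. Its image contains a neighbourhood of $(L(u_i))_{i\le m}$. ∎

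## 5. Applications

### 5.1. Income distributions

Table 1 applies Theorem 2.1 to common size distributions, with parameters chosen so that the mean is finite. Definitions can be found in Kleiber and Kotz (2003). The distributions in the last four rows are regular.

**Table 1.** Determinacy by the Zenga curve.

| Distribution | Reason | Determinate |
|---|---|---|
| Finite population with positive incomes, uniform, beta | bounded above | yes |
| Classical Pareto, Benini | bounded away from zero | yes |
| Gamma, Weibull, inverse Gaussian | $\mathcal K$ diverges at $\infty$ | yes |
| Inverse gamma, Fréchet | $\mathcal K$ diverges at $0$ | yes |
| Lognormal | $V(y)=O(y^2)$ | no |
| GB2, including Dagum, Singh–Maddala, Fisk and Lomax | $V(y)=O(\lvert y\rvert)$ | no |

**Example 5.1.** For $k>1$, let
$$f(x)\propto x^{-1}\exp\{-(1+\log^2x)^{k/2}\}.$$
This law is regular, and it is determinate exactly when $k\ge3$. By Krein's condition it is not determined by its moments for any $k>1$. So the two kinds of determinacy differ, although the lognormal counterexamples are common to both.

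**Example 5.2.** If $X$ has a Dagum distribution with finite mean, then $X$ is not determinate. For every $c>0$, both $X+c$ and $\min(X,c)$ are determinate. Any income floor or top-coding threshold restores identification.

### 5.2. The multivariate Zenga surface

Shifna and Sunoj (2026, Definition 2.2) define a surface $Z(u_1,\dots,u_n)$ by weighting the joint law with $x_1\cdots x_n$ and comparing products of conditional quantiles. This weighting preserves independence. For independent components, their surface therefore satisfies
$$1-Z(u_1,\dots,u_n)=\prod_{i=1}^nr_i(u_i),\qquad r_i=1-Z_{X_i}.\tag{5.1}$$

**Theorem 5.1.** *Let $X_1,\dots,X_n$ be independent and positive with finite means. Suppose that each is bounded above, bounded away from zero, or regular. Among positive vectors with independent components and finite means, the Zenga surface determines their joint law up to coordinatewise scaling if and only if $\mathcal K(X_i)=\infty$ for every regular component.*

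*Proof.* If a regular component has $\mathcal K<\infty$, replace it by a competitor from Theorem 2.1(iii). By (5.1) the surface is unchanged.

Otherwise every component is determinate. Moreover $\sup r_i=1$ for each $i$. This is clear for degenerate components. For the others, the proof of Theorem 3.1 or (3.1) shows that $\gamma\to0$ for $X_i$ or for $X_i^*$.

If a second vector with independent components has the same surface, then (5.1) gives $\tilde r_i=c_ir_i$ with $\prod c_i=1$. Since $\tilde r_i\le1$, every $c_i$ is at most one. So all the $c_i$ equal one, and Theorem 2.1 applies to each component. ∎

Determinacy among vectors with dependent components is not settled by this argument.
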